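\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Lyapunov Dimension and the Limits of Data-driven Control\\
Against False Data Injection Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A false data injection (FDI) attacker adds state feedback of norm at most
$\phi$ to the input of a linear system with $n$ states and input matrix $B$.
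It may replace its feedback matrix by any other such matrix once every $\tau$
steps on average. The defender knows $\phi$, knows the healthy system from
clean offline data, and uses a deterministic causal controller. Suppose that
$B$ has full row rank. We prove that, if the switching times are known,
exponential stabilization is possible exactly when $\tau$ exceeds the Lyapunov
(Kaplan--Yorke) dimension of $\phi B$. For integer $\tau\le n$, the tolerable
power is therefore the reciprocal of the geometric mean of the $\tau$ largest
singular values of $B$. If the switching times are unknown, the tolerable power
drops by a factor of at most $2^{1/\tau}$. These guarantees are achieved by
least-squares cancellation with restarts, without probing or online
optimization. For general controllable systems we give a necessary condition
and a sufficient condition, which need not coincide. Under the sufficient
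condition, a regularized controller is input-to-state stable with respect to
online process noise.
\end{abstract}

\section{Introduction}

\emph{Background and motivation:}
An attacker who reads the state of a plant and writes to its actuator link can
close a feedback loop of its own \citep{wu2020}. \citet{liu2023} restrict such
a false data injection (FDI) attacker by two numbers: a bound $\phi$ on the
norm of its feedback matrix, called the power, and an average dwell-time $\tau$
between changes of that matrix. They enclose the attacked system in a matrix
ball of radius $\phi\|B\|$, intersect the ball with the systems that explain
the newest sample, and look for a gain that stabilizes the intersection.

The radius $\phi\|B\|$ involves only the largest singular value of the input
matrix. This paper asks what the other singular values are worth to the
defender. There is a simple reason why they should matter. Each sample exposes
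the attack matrix along one direction, and the defender can cancel what has
been exposed. An attacker who keeps its matrix must therefore drive the state
into new directions, and it reaches these through ever weaker actuator
directions. Only a switch lets it reuse the strong ones.

\emph{Literature review:}
The guarantee of \citet{liu2023} holds for sufficiently small $\phi\|B\|$ and
sufficiently large $\tau$. Online designs for general unknown time-varying
systems also give sufficient conditions. \citet{rotulo2022} use persistently
exciting windows and slow switching, and \citet{yu2023} use convex body chasing
and a bound on the total variation. None of these three results comes with a
matching converse.

Exact limits of feedback are known for other kinds of uncertainty. They include
scalar Lipschitz nonlinearities \citep{xie2000} and Markov jump systems with a
hidden mode \citep{xue2001,guo2026}. For time-invariant uncertainty,
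\citet{chen2021} prove that a transient exponential in the dimension is
unavoidable even when $B=I$. Exact minimax solutions have been found for a
class of fully actuated systems with unitary $B$ \citep{rantzer2025} and for
scalar systems \citep{ho2026}. These results do not relate the switching rate
to the singular values of $B$.

\emph{Contributions:}
We show that this relation is given by the Lyapunov dimension, a quantity from
the study of chaotic attractors \citep{kaplan1979,douady1980}. Throughout,
controllers are deterministic and causal, and the attacker may use a new matrix
after each switch.
\begin{itemize}
\item[c1)] For every controllable system, least-squares cancellation with
restarts is stabilizing under an explicit condition on $(\phi,\tau)$. A
regularized version tolerates online process noise
(Theorems~\ref{thm:upper} and~\ref{thm:noise}).
\item[c2)] For every system, no controller is stabilizing if $\tau$ is at most
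the Lyapunov dimension of $\phi B$, even if all switching times are known in
advance (Theorem~\ref{thm:lower}).
\item[c3)] If $B$ has full row rank, the two conditions match exactly for known
switching times. For unknown switching times they determine the tolerable power
within the factor $2^{1/\tau}$, whatever the dimension and the conditioning of
$B$ (Theorem~\ref{thm:main}).
\end{itemize}

Several ingredients are borrowed. Cancelling the dynamics on the span of past
states is the idea behind the orthogonalized projection algorithm
\citep{goodwin1984} and the data-guided regulator of \citet{talebi2022}.
Bounding successive Gram--Schmidt lengths by singular values is familiar from
Krylov methods \citep{moret1997}. An adversary that fixes a matrix one
direction at a time is used by \citet{chen2021}. What we add is that, with the
state measured through $B^\dag$, these arguments give the same constant on each
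switching interval, and that both can be chained across switches without loss.

\emph{Notation:}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $M'$ is the
transpose, and $M^\dag$ is the Moore--Penrose inverse. For $P\succ0$ we write
$|x|_P=(x'P^{-1}x)^{1/2}$. Singular values, and eigenvalues of positive
semidefinite matrices, are listed in nonincreasing order and continued by
zeros.

\begin{definition}[Lyapunov dimension]
Let $\gamma=(\gamma_1,\gamma_2,\ldots)$ be nonnegative and nonincreasing. For
$\tau,\lambda>0$ and $k=\lceil\tau\rceil$, set
\[
\omega_\tau(\gamma)=\gamma_1\cdots\gamma_{k-1}\,\gamma_k^{\,\tau-k+1},
\qquad
\mu_\lambda(\gamma)=\prod_{i\ge1}\max\{1,\gamma_i/\lambda\}.
\]
For a matrix $M$, these functions are applied to its singular values. The
Lyapunov dimension of $M$ is
$\dim_L(M)=\sup\{\tau>0:\omega_\tau(M)\ge1\}$, with $\sup\emptyset=0$.
\end{definition}

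On $(0,\rank M]$ the function $\log\omega_\tau(M)$ is continuous and concave in
$\tau$, with limit $0$ at $\tau=0$. Beyond $\rank M$ we have
$\omega_\tau(M)=0$. Hence $\omega_\tau(M)<1$ if and only if $\tau>\dim_L(M)$.
We also use
\begin{equation}\label{eq:facts}
\omega_T(\gamma)\le\lambda^T\mu_\lambda(\gamma)\quad(T=1,2,\ldots),
\qquad
\inf_{\lambda>0}\lambda^\tau\mu_\lambda(\gamma)\le\omega_\tau(\gamma).
\end{equation}
The first inequality is immediate. For the second, take $\lambda=\gamma_k$ if
$\gamma_k>0$, and let $\lambda\to0$ otherwise.

\section{Preliminaries and Problem Formulation}

\subsection{Healthy System}
Without attacks, the plant is $x(t+1)=Ax(t)+Bu(t)$ with $x(t)\in\mathbb R^n$
and $u(t)\in\mathbb R^m$. The next two assumptions hold throughout.

\begin{assumption}[Controllability]
The pair $(A,B)$ is controllable.
\end{assumption}

\begin{assumption}[Offline data]
The defender has data matrices with $X_1=AX_0+BU_0$, and $[X_0'~U_0']'$ has full
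row rank.
\end{assumption}

The rank condition holds for an input that is persistently exciting of order
$n+1$ \citep{willems2005}, as assumed by \citet{liu2023}. It gives
$[A~B]=X_1([X_0'~U_0']')^\dag$, so $A$ and $B$ may be used in the design. We fix
a singular value decomposition $B=\sum_i\sigma_il_ir_i'$, with orthonormal
vectors $l_i$ and orthonormal vectors $r_i$.

\subsection{Switched FDI Attack}
The attacker adds $\Theta(t)x(t)$ to the input. A \emph{schedule} is a finite
or infinite sequence of integers $0=t_0<t_1<\cdots$. The times $t_k$ with
$k\ge1$ are the switching times, and $N(a,b)$ is the number of them in $[a,b)$.

\begin{assumption}[Attack power]\label{as:power}
The matrix $\Theta(t)\in\mathbb R^{m\times n}$ can differ from $\Theta(t-1)$
only if $t$ is a switching time. It satisfies $\|\Theta(t)\|\le\phi$ for a known
$\phi>0$.
\end{assumption}

\begin{assumption}[Switching frequency]\label{as:dwell}
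For given $\tau\ge1$ and $\upsilon\ge1$, and all integers $0\le a\le b$, we have
$N(a,b)\le\upsilon+(b-a)/\tau$.
\end{assumption}

In \citet{liu2023}, $\Theta(t)$ is the product of a channel-selection matrix
and an attack matrix. They tie one attack matrix to each channel pattern, and
describe this as a simplification. We do not impose it, so our stability
guarantees cover their attacks. Remark~\ref{rem:finite} explains what our
converse says about finite lists of matrices.

\subsection{System Remodeling and Problem Formulation}
The attacked system is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+B\big(u(t)+\Theta(t)x(t)\big).
\end{equation}
A \emph{controller} is any sequence of deterministic maps
$(x(0),\ldots,x(t))\mapsto u(t)$. An \emph{informed controller} may also depend
on the schedule, but not on the attack matrices. Either is \emph{stabilizing}
if there are $C>0$ and $\rho\in(0,1)$ such that
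$\|x(t)\|\le C\rho^t\|x(0)\|$ for all $t$, all $x(0)$, and all attacks
satisfying Assumptions~\ref{as:power} and~\ref{as:dwell}.

\begin{problem}\label{prob}
Find the supremum $\phi^*(\tau)$ of the powers for which a stabilizing
controller exists, and the corresponding supremum $\phi^*_{\rm I}(\tau)$ for
informed controllers.
\end{problem}

\section{Data-driven Control Against FDI}

\subsection{Data-driven Control Strategy}
Offline, choose a gain $K_0$, a number $\alpha\in[0,1)$ and a matrix $P\succ0$
such that $F=A+BK_0$ satisfies
\begin{equation}\label{eq:design}
P\succeq BB',\qquad FPF'\preceq\alpha(P-BB').
\end{equation}
This is an invariant-ellipsoid condition of the type used by
\citet{abedor1996}. It can be met whenever the spectral radius of $F$ is less
than $\sqrt\alpha$, by taking $P=\sum_{j\ge0}\alpha^{-j}F^j(BB'+I)(F^j)'$. It
implies
\begin{equation}\label{eq:step}
|Fx+Be|_P^2\le\alpha|x|_P^2+\|e\|^2\qquad\text{for all }x,e.
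\end{equation}
Indeed, for $\alpha>0$ the matrix $P^{-1/2}[\alpha^{-1/2}FP^{1/2}~~B]$ has norm
at most one, and we apply it to $(\alpha^{1/2}P^{-1/2}x,\,e)$. For $\alpha=0$ we
have $F=0$ and $\|P^{-1/2}B\|\le1$.

Let $p_1,p_2,\ldots$ be the eigenvalues of $P$, so that $p_i=0$ for $i>n$, and
define
\begin{equation}\label{eq:gamma}
\gamma_i=(\alpha+\phi^2p_i)^{1/2},\qquad i\ge1.
\end{equation}
If $\rank B=n$, we take
\begin{equation}\label{eq:full}
K_0=-B^\dag A,\qquad\alpha=0,\qquad P=BB',\qquad
\text{so that}\quad\gamma_i=\phi\sigma_i,\quad|x|_P=\|B^\dag x\|.
\end{equation}

Online, the effective part of the injection is recovered one step late as
\begin{equation}\label{eq:w}
w(t):=B^\dag\big(x(t+1)-Ax(t)-Bu(t)\big).
\end{equation}
Along \eqref{eq:sys} we have $w(t)=B^\dag B\,\Theta(t)x(t)$. For a window
$\mathcal J$ of consecutive times, let $X$ and $W$ have the columns $x(j)$ and
$w(j)$, $j\in\mathcal J$. Call the window \emph{consistent} if
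\begin{equation}\label{eq:test}
W'W\preceq\phi^2X'X.
\end{equation}
This says that $Xc\mapsto Wc$ is a well-defined map of norm at most $\phi$.
Equivalently, $W=\Gamma X$ for some $\Gamma$ with $\|\Gamma\|\le\phi$. In that
case $WX^\dag=\Gamma XX^\dag$ also has norm at most $\phi$. Any window on which
$\Theta(t)$ is constant is consistent.

Algorithm~\ref{alg} subtracts the estimate $WX^\dag$ from the nominal gain. When
the window becomes inconsistent, it restarts from the newest sample.

\begin{algorithm}[ht]
\caption{Cancellation with restarts.}\label{alg}
\textbf{Offline:} Compute $A,B$ from the data and choose $K_0$ as in
\eqref{eq:design}. Set $\mathcal J=\emptyset$.

\textbf{Online:} For $t=0,1,2,\ldots$, do
\begin{itemize}
\item[1)] (Informed version only.) If $t$ is a switching time, set
$\mathcal J=\emptyset$.
\item[2)] Set $\hat\Theta(t)=WX^\dag$, or $\hat\Theta(t)=0$ if
$\mathcal J=\emptyset$. Apply $u(t)=K(t)x(t)$ with $K(t)=K_0-\hat\Theta(t)$.
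\item[3)] Measure $x(t+1)$ and compute $w(t)$ from \eqref{eq:w}.
\item[4)] If $\mathcal J\cup\{t\}$ is consistent, add $t$ to $\mathcal J$.
Otherwise set $\mathcal J=\{t\}$.
\end{itemize}
\end{algorithm}

With the cancellation error $e(t)=w(t)-\hat\Theta(t)x(t)$, the closed loop is
\begin{equation}\label{eq:cl}
x(t+1)=Fx(t)+Be(t).
\end{equation}
Two questions remain: d1) how much growth can these errors cause, and d2) can
another controller do better, for instance by probing?

\subsection{Theoretical Guarantees}
We begin with d1). Only the part of $x(t)$ that is new to the window escapes
cancellation. The next lemma limits how often that part can be large.

\begin{lemma}\label{lem:vol}
Let $x_1,\ldots,x_T$ be nonzero vectors. Let $d_j$ be the Euclidean distance
from $x_j$ to the span of $x_1,\ldots,x_{j-1}$, with $d_1=\|x_1\|$. For any
$P\succ0$ and $\alpha\ge0$, and $\gamma$ as in \eqref{eq:gamma},
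\[
\prod_{j=1}^T\Big(\alpha+\phi^2\frac{d_j^2}{|x_j|_P^2}\Big)^{1/2}
\le\omega_T(\gamma).
\]
\end{lemma}

\begin{proof}
Put $a_j=d_j^2/|x_j|_P^2$. Let $S$ be a set of $k$ indices with $a_j>0$. Let
$X_S$ have the columns $x_j$, $j\in S$, which are independent, and put
$Z=P^{-1/2}X_S$. Then
\[
\prod_{j\in S}d_j^2\le\det(X_S'X_S)=\det(Z'PZ)
\le p_1\cdots p_k\det(Z'Z)\le p_1\cdots p_k\prod_{j\in S}|x_j|_P^2 .
\]
The first inequality holds because deleting earlier vectors can only increase a
distance. The second follows from a QR factorization of $Z$ and eigenvalue
interlacing. The third is Hadamard's inequality. Thus the product of the $k$
largest $a_j$ is at most $p_1\cdots p_k$, for every $k$.

We now use Weyl's majorization lemma \citep[Section~II.3]{bhatia1997}. It states
that $\sum_{i\le q}f(a_i)\le\sum_{i\le q}f(b_i)$ if $(a_i)$ and $(b_i)$ are
positive and nonincreasing, $a_1\cdots a_k\le b_1\cdots b_k$ for all $k\le q$,
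and $s\mapsto f(e^s)$ is convex and nondecreasing. Apply it to the $q$ positive
$a_j$, sorted, with $b_i=p_i$ and $f(a)=\log(\alpha+\phi^2a)$. This bounds the
product of the corresponding factors by $\gamma_1\cdots\gamma_q$. Each remaining
factor equals $\sqrt\alpha$, which is at most every $\gamma_i$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:power} and \eqref{eq:design} hold. Put $c=2$ for
Algorithm~\ref{alg} without step 1), and $c=1$ for its informed version. Then
$\|K(t)\|\le\|K_0\|+\phi$, and the following statements hold.
\begin{itemize}
\item[s1)] For every schedule and every $\lambda>0$ with
$\mu_\lambda(\gamma)<\infty$,
\[
|x(t)|_P\le\mu_\lambda(\gamma)\,\big(c\,\mu_\lambda(\gamma)\big)^{N(0,t)}
\lambda^t\,|x(0)|_P .
\]
\item[s2)] If $c\,\omega_\tau(\gamma)<1$, the algorithm is stabilizing.
\end{itemize}
\end{theorem}

\begin{proof}
The window is always empty or consistent, so $\|\hat\Theta(t)\|\le\phi$. Fix
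$t\ge1$. A state that reaches zero stays there, so assume that
$x(0),\ldots,x(t)$ are nonzero.

Call $s$ a \emph{restart} if step 4) at time $s$ leaves $\mathcal J=\{s\}$. The
restarts $0=s_0<s_1<\cdots$ cut $[0,t)$ into consistent segments. In the
informed version $s_k=t_k$. In the other version the window
$\{s_{k-1},\ldots,s_k\}$ is inconsistent, so $(s_{k-1},s_k]$ contains a
switching time. In both cases there are at most $N(0,t)+1$ segments.

Consider a segment $[s,s+T)$, and choose $\Gamma$ with $\|\Gamma\|\le\phi$ and
$w(j)=\Gamma x(j)$ on it. Such a matrix exists even if the attacker switched
inside the segment. Let $d_j$ be the distance from $x(j)$ to the span of
$x(s),\ldots,x(j-1)$. For $j>s$, step 2) uses exactly these states, and hence
\[
e(j)=\Gamma(I-XX^\dag)x(j),\qquad\|e(j)\|\le\phi d_j .
\]
At $j=s$ we have $d_s=\|x(s)\|$ and
$\|e(s)\|\le(\phi+\|\hat\Theta(s)\|)d_s\le c\phi d_s$, since $\hat\Theta(s)=0$ in
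the informed version. By \eqref{eq:cl}, \eqref{eq:step}, Lemma~\ref{lem:vol} and
\eqref{eq:facts},
\begin{equation}\label{eq:segment}
|x(s+T)|_P\le c\,\omega_T(\gamma)\,|x(s)|_P
\le c\,\mu_\lambda(\gamma)\lambda^T|x(s)|_P .
\end{equation}
On the first segment the factor $c$ can be dropped, because $\hat\Theta(0)=0$.
Multiplying over the segments proves s1).

For s2), use \eqref{eq:facts} to choose $\lambda$ with
$c\lambda^\tau\mu_\lambda(\gamma)<1$. Since $N(0,t)\le\upsilon+t/\tau$,
statement s1) gives exponential decay at the rate
$\lambda(c\,\mu_\lambda(\gamma))^{1/\tau}<1$.
\end{proof}

The dwell-time that this theorem requires need not grow with the power.

\begin{corollary}\label{cor:all}
Let $\nu_1,\ldots,\nu_q$, with $q=\rank B$, be the controllability indices of
$(A,B)$. If $\tau>\sum_i\nu_i(\nu_i+1)/2$, there is a $K_0$ for which
Algorithm~\ref{alg} without step 1) is stabilizing for every given power $\phi$.
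\end{corollary}

\begin{proof}
The Brunovsk\'y form provides $K_0$ and a basis $b_1,\ldots,b_q$ of the range of
$B$ such that $F^{\nu_i}b_i=0$ and the vectors $F^jb_i$, $0\le j<\nu_i$, form a
basis of $\mathbb R^n$. Scale the $b_i$ so that $\sum_ib_ib_i'\succeq BB'$. For
$\alpha\in(0,1)$, the matrix $P=\sum_{i,j}\alpha^{-j}(F^jb_i)(F^jb_i)'$
satisfies \eqref{eq:design}. Its smallest eigenvalue is bounded away from zero
uniformly in $\alpha$, and $\det P$ is a constant multiple of
$\alpha^{-\sum_i\nu_i(\nu_i-1)/2}$. Since $\tau>\sum_i\nu_i=n$,
\[
\omega_\tau(\gamma)^2=\alpha^{\tau-n}\det(\alpha I+\phi^2P)
=O\big(\alpha^{\tau-\sum_i\nu_i(\nu_i+1)/2}\big)\qquad(\alpha\to0).
\]
Thus $2\omega_\tau(\gamma)<1$ for small $\alpha$.
\end{proof}

\begin{remark}[Complexity]
A sample that passes \eqref{eq:test} and whose state lies in the span of the
window need not be stored. So at most $n$ samples are kept, and a step costs
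$O(n^2(n+m))$ arithmetic operations. For the offline design, the weighted
arithmetic--geometric mean inequality shows that
$\alpha+\phi^2\Tr(P)/\tau<4^{-1/\tau}$ implies $2\omega_\tau(\gamma)<1$. For
fixed $\alpha$, minimizing $\Tr(P)$ subject to \eqref{eq:design} is a
semidefinite program (SDP) in $(P,K_0P)$.
\end{remark}

We turn to d2). The next theorem gives the attacker a strategy against every
controller.

\begin{theorem}\label{thm:lower}
Fix an informed controller, an initial state with $l_1'x(0)\ne0$, and an
infinite schedule with $T_k:=t_{k+1}-t_k\le\rank B$ for all $k$. There is an
attack with this schedule, satisfying Assumption~\ref{as:power}, such that
\begin{equation}\label{eq:lower}
|l_1'x(t_{k+1})|\ge\omega_{T_k}(\phi B)\,|l_1'x(t_k)|\qquad\text{for all }k\ge0.
\end{equation}
Consequently, if $\tau\le\dim_L(\phi B)$, then for every informed controller
some attack satisfying Assumptions~\ref{as:power} and~\ref{as:dwell} prevents
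the state from converging to zero.
\end{theorem}

\begin{proof}
\emph{i) One switching interval.}
Suppose the attack has been chosen before time $t_k$. Shift $t_k$ to $0$ and
write $T=T_k$. Put $L=[l_1\cdots l_T]$, $R=[r_1\cdots r_T]$ and
$\Sigma=\diag(\sigma_1,\ldots,\sigma_T)$. On this interval we use
$\Theta=\phi ROL'$, where $O$ is an orthogonal $T\times T$ matrix to be
constructed. With $y_j=L'x(j)$ and $z_j=\Sigma^{-1}y_j$, the identity
$BR=L\Sigma$ gives
\begin{equation}\label{eq:z}
z_{j+1}=\Sigma^{-1}L'\big(Ax(j)+Bu(j)\big)+\phi Oy_j .
\end{equation}
The controller is deterministic and causal. Hence the states and inputs up to
time $j$ depend on $O$ only through its restriction to the span of
$y_0,\ldots,y_{j-1}$. We may therefore define $O$ one direction at a time. The
completed matrix reproduces the trajectory used to define it.

We maintain two properties for $j=0,\ldots,T-1$.
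\begin{itemize}
\item[(a)] The vectors $z_0,\ldots,z_j$ are independent. Their span
$\mathcal Z_j$ has an orthonormal basis $g_0,\ldots,g_j$ with
$g_0=z_0/\|z_0\|$.
\item[(b)] We have $Of_i=g_{i+1}$ for $i<j$, where $f_0,\ldots,f_j$ is the
Gram--Schmidt orthonormalization of $y_0,\ldots,y_j$.
\end{itemize}
They hold at $j=0$ because $l_1'x(0)\ne0$. Let $d_j=f_j'y_j>0$ be the $j$th
Gram--Schmidt length of the sequence $(y_i)$, and let $\zeta_j$ be that of
$(z_i)$. By \eqref{eq:z},
\[
z_{j+1}=h_j+\phi d_j\,Of_j,
\]
where the vector $h_j$ is already determined.

If $j\le T-2$, write the component of $h_j$ orthogonal to $\mathcal Z_j$ as
$\beta_jg_{j+1}$, where $\beta_j\ge0$ and $g_{j+1}$ is a unit vector orthogonal
to $\mathcal Z_j$. If that component is zero, any such unit vector will do. Set
$Of_j=g_{j+1}$. Then
\begin{equation}\label{eq:zeta}
\zeta_{j+1}=\beta_j+\phi d_j\ge\phi d_j>0,
\end{equation}
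and (a) and (b) hold at $j+1$.

Taking determinants in $[y_0\cdots y_{T-1}]=\Sigma[z_0\cdots z_{T-1}]$ and using
\eqref{eq:zeta}, we get
\[
d_0\cdots d_{T-1}=\det(\Sigma)\,\zeta_0\cdots\zeta_{T-1}
\ge\det(\Sigma)\,\|z_0\|\,\phi^{T-1}d_0\cdots d_{T-2}.
\]
Hence $\kappa:=\phi d_{T-1}/\|z_0\|\ge\phi^T\det\Sigma=\omega_T(\phi B)$.

Both choices $Of_{T-1}=\pm g_0$ complete $O$ to an orthogonal matrix, and they
give $z_T=h_{T-1}\pm\kappa z_0$. For one of them, the first coordinate of $z_T$
is at least $\kappa$ times that of $z_0$ in absolute value. The first coordinate
of $z_j$ is $l_1'x(j)/\sigma_1$. This proves \eqref{eq:lower}. It also shows that
$l_1'x(T)\ne0$, so the construction can be repeated.

\emph{ii) Average dwell-time.}
Let $\omega_\tau(\phi B)\ge1$, so that $q:=\lceil\tau\rceil\le\rank B$. The
schedule $t_k=\lfloor k\tau\rfloor$ satisfies $N(a,b)\le1+(b-a)/\tau$. Each $T_k$
is $q-1$ or $q$, and therefore
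$\omega_{T_k}(\phi B)=\omega_\tau(\phi B)(\phi\sigma_q)^{T_k-\tau}$. Multiplying
the inequalities \eqref{eq:lower} gives
\begin{equation}\label{eq:growth}
|l_1'x(t_k)|\ge\omega_\tau(\phi B)^k\,
(\phi\sigma_q)^{\lfloor k\tau\rfloor-k\tau}\,|l_1'x(0)| .
\end{equation}
The exponent $\lfloor k\tau\rfloor-k\tau$ lies in $(-1,0]$, so the right-hand
side is bounded away from zero.
\end{proof}

Equation \eqref{eq:zeta} shows why probing does not help. The attacker aligns
its next direction with the probe, so the probe adds to the attack.

\begin{remark}[Finite lists of attack matrices]\label{rem:finite}
The attack uses at most $M$ matrices before time $t_M$. If
$\omega_\tau(\phi B)>1$, then by \eqref{eq:growth} any stability estimate that
holds for all lists of $M$ matrices has a constant $C$ that grows at least
exponentially in $M$. The theorem does not exclude eventual convergence against
a fixed finite list.
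\end{remark}

For fully actuated systems the two theorems meet. Statement s3) below needs no
dwell-time assumption and identifies the growth caused by one switch.

\begin{theorem}\label{thm:main}
Let $\rank B=n$.
\begin{itemize}
\item[s1)] A stabilizing informed controller exists if and only if
$\tau>\dim_L(\phi B)$.
\item[s2)] For $1\le\tau\le n$ and every $\upsilon\ge1$,
\[
\phi^*_{\rm I}(\tau)=\omega_\tau(B)^{-1/\tau},\qquad
2^{-1/\tau}\phi^*_{\rm I}(\tau)\le\phi^*(\tau)\le\phi^*_{\rm I}(\tau).
\]
For $\tau>n$, both quantities are infinite.
\item[s3)] Fix $\lambda>0$ and $\mu\ge1$. Consider the requirement that, for
some $C$,
\begin{equation}\label{eq:price}
\|x(t)\|\le C\mu^{N(0,t)}\lambda^t\|x(0)\|
\end{equation}
for all $t$, all $x(0)$, and all attacks satisfying Assumption~\ref{as:power}.
An informed controller can meet it if and only if $\mu\ge\mu_\lambda(\phi B)$.
For a controller that is not informed, $\mu\ge2\mu_\lambda(\phi B)$ is
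sufficient, and $\mu\ge\max\{\mu_\lambda(\phi B),\,2\phi\sigma_1/\lambda-1\}$ is
necessary.
\end{itemize}
\end{theorem}

\begin{proof}
With the design \eqref{eq:full}, Theorem~\ref{thm:upper} gives all the
sufficiency claims. Theorem~\ref{thm:lower} gives necessity in s1). Statement
s2) follows because $\omega_\tau(\phi B)=\phi^\tau\omega_\tau(B)$, which is zero
for $\tau>n$.

It remains to prove necessity in s3). If $\mu_\lambda(\phi B)>1$, let $T$ be the
number of singular values of $\phi B$ above $\lambda$. Then
$\omega_T(\phi B)=\mu_\lambda(\phi B)\lambda^T$. Apply \eqref{eq:lower} with
$t_k=kT$ and compare with \eqref{eq:price} as $k\to\infty$. This gives
$\mu\ge\mu_\lambda(\phi B)$.

Now let the controller not be informed. Use $\Theta(t)=\pm\phi r_1l_1'$, with the
sign changes as switching times, and put $y=l_1'x$. Start from $y(0)\ne0$ and
choose the first sign so that $y(1)\ne0$. At a time $t\ge1$, the input $u(t)$
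does not depend on whether the sign is kept or changed. The two resulting values
$y_{\rm keep}$ and $y_{\rm change}$ of $y(t+1)$ thus differ by
$2\phi\sigma_1|y(t)|$. Hence
\[
\max\{|y_{\rm keep}|,\ |y_{\rm change}|/\mu\}
\ge\frac{2\phi\sigma_1}{1+\mu}\,|y(t)| .
\]
So the attacker can multiply $\mu^{-N(0,t)}|y(t)|$ by at least
$2\phi\sigma_1/(1+\mu)$ at every step. By \eqref{eq:price}, this factor is at
most $\lambda$.
\end{proof}

The factor $2$ in s3) cannot be replaced by a smaller universal constant. For
$n=1$ and $\lambda<\phi\sigma_1$, the necessary condition reads
$\mu\ge2\mu_\lambda(\phi B)-1$, and $\mu_\lambda(\phi B)\to\infty$ as
$\lambda\to0$.

\begin{remark}[Certifying versus cancelling]\label{rem:cert}
The SDP of \citet{liu2023} asks for one gain and one quadratic norm in which all
systems consistent with the newest sample are strict contractions. Let $n\ge2$,
$l_1'x(0)=0$ and $\Theta(0)=0$. Both attacks $\pm\phi r_1l_1'$ explain the first
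sample. If $A+BK\pm\phi\sigma_1l_1l_1'$ were both strict contractions, then half
their difference would be one too, and so $\phi\sigma_1<1$. Feasibility for all
initial states therefore requires $\phi<1/\sigma_1$, whatever the dwell-time.

The same single sample is worth more when it is used for cancellation. Let
$\rank B=n$, let the attack be constant, and use \eqref{eq:full} with the window
$\{t-1\}$ at every $t\ge1$. Then $\|e(t)\|\le\phi\|x(t)\|$, and $\|e(t+1)\|$ is
at most $\phi$ times the distance from $x(t+1)$ to the span of $x(t)$.
Lemma~\ref{lem:vol} gives $|x(t+2)|_P\le\phi^2\sigma_1\sigma_2|x(t)|_P$. So every
constant attack with $\phi<1/\sqrt{\sigma_1\sigma_2}$ is tolerated.
\end{remark}

The test \eqref{eq:test} and the pseudo-inverse are sensitive to noise. We now
show that the condition $2\omega_\tau(\gamma)<1$ survives regularization. Add
process noise $v(t)$ to the right-hand side of \eqref{eq:sys}, and keep the
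definition \eqref{eq:w}. For $\epsilon\in(0,1)$ put
\[
H=\lceil1/\epsilon\rceil,\qquad\bar\phi=(1+\epsilon)\phi,\qquad
D=\diag\big(|x(j)|_P\big)_{j\in\mathcal J},\qquad
\tilde X=\begin{bmatrix}X\\ \epsilon D\end{bmatrix}.
\]
The \emph{regularized algorithm} is Algorithm~\ref{alg} without step 1), with
three changes.
\begin{itemize}
\item A window is consistent if it has at most $H$ samples and
$W'W\preceq\bar\phi^2\tilde X'\tilde X$.
\item The estimate is $\hat\Theta(t)=W(\tilde X'\tilde X)^\dag X'$.
\item If $\{t\}$ itself is inconsistent in step 4), the window is emptied.
\end{itemize}

\begin{theorem}\label{thm:noise}
Let \eqref{eq:design} hold and let $2\omega_\tau(\gamma)<1$. For every
sufficiently small $\epsilon>0$ there are $C>0$ and $\rho\in(0,1)$ such that the
regularized algorithm gives
\[
\|x(t)\|\le C\max\Big\{\rho^t\|x(0)\|,\ \max_{0\le j<t}\rho^{t-1-j}\|v(j)\|\Big\}
\]
for every noise sequence and every attack satisfying
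Assumptions~\ref{as:power} and~\ref{as:dwell}.
\end{theorem}

\begin{proof}
\emph{i) Constants.}
Put $\tilde\gamma_i=(1+\epsilon)^3(\alpha+\phi^2\max\{p_i,\epsilon\})^{1/2}$. By
\eqref{eq:facts} and continuity, there is $\lambda>\sqrt\alpha$ with
$2\lambda^\tau\mu_\lambda(\gamma)<1$. For small $\epsilon$ we have
$\tilde\gamma_i<\lambda$ for all $i>n$. Hence
$\mu_\lambda(\tilde\gamma)\to\mu_\lambda(\gamma)$ as $\epsilon\to0$, and for
small $\epsilon$
\[
\rho:=\lambda\big(2\mu_\lambda(\tilde\gamma)\big)^{1/\tau+1/H}<1 .
\]
Fix such an $\epsilon$. Choose $\eta>0$ with
$\eta\max\{\sqrt H\|B^\dag\|,\|P^{-1/2}\|\}\le\epsilon^2\phi$. Call a time $j$
\emph{quiet} if $\|v(j)\|\le\eta|x(j)|_P$.

The estimate $\hat\Theta(j)$ consists of the first $n$ columns of
$W\tilde X^\dag$, so $\|\hat\Theta(j)\|\le\bar\phi$. Hence there is $C_1\ge1$ such
that $|x(j+1)|_P\le C_1|x(j)|_P$ at quiet times, and
$|x(j+1)|_P\le C_1\|v(j)\|$ at all other times.

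Fix $t$, and let $r\in\{0,\ldots,t\}$ be the smallest time such that all times
in $[r,t)$ are quiet. Either $r=0$ or $|x(r)|_P\le C_1\|v(r-1)\|$. It therefore
suffices to prove $|x(t)|_P\le C_2\rho^{t-r}|x(r)|_P$ with a uniform constant
$C_2$. We may assume that $x(r),\ldots,x(t)$ are nonzero, since a zero state
stays zero at quiet times. We may also assume $t>r+H$.

\emph{ii) Counting restarts.}
Take a window in $[r,t)$ with at most $H$ samples on which $\Theta$ is constant.
Let $V$ collect its noise vectors. Then
\[
W=\big[\,B^\dag B\Theta~~\epsilon^{-1}B^\dag VD^{-1}\big]\tilde X,
\qquad
\|\epsilon^{-1}B^\dag VD^{-1}\|\le\epsilon^{-1}\|B^\dag\|\eta\sqrt H
\le\epsilon\phi,
\]
so the window is consistent. In particular, the window is never emptied during
$[r,t)$, and there is a restart $s_0\in[r,r+H]$. Up to $s_0$, the norm $|x|_P$
grows by a factor of at most $C_1^H$. For each later restart $s_k<t$, either
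$s_k-s_{k-1}=H$ or $(s_{k-1},s_k]$ contains a switching time. So $[s_0,t)$
consists of at most $1+\upsilon+(t-s_0)(1/\tau+1/H)$ consistent segments.

\emph{iii) One segment.}
Let $\tilde x_j$ be the columns of the matrix $\tilde X$ of a segment $[s,s+T)$,
and let $\tilde d_j$ be their Gram--Schmidt lengths. Write
$w(j)=\Gamma\tilde x_j$ with $\|\Gamma\|\le\bar\phi$. The added coordinates of
different columns are orthogonal. Therefore $\tilde d_j\ge\epsilon|x(j)|_P$, and
for $j>s$ the vector $\hat\Theta(j)x(j)$ is $\Gamma$ times the projection of
$\tilde x_j$ onto the span of the earlier columns. It follows that
$\|e(j)\|\le\bar\phi\tilde d_j$ for $j>s$, while
$\|e(s)\|\le2\bar\phi\tilde d_s$.

The closed loop is $x(j+1)=Fx(j)+Be(j)+(I-BB^\dag)v(j)$. In the norm
$|\cdot|_P$, the last term is at most
$\epsilon^2\phi|x(j)|_P\le\epsilon\bar\phi\tilde d_j$. By \eqref{eq:step},
\[
|x(j+1)|_P\le(1+\epsilon)\big(\alpha|x(j)|_P^2+\bar\phi^2\tilde d_j^2\big)^{1/2}
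\]
for $j>s$, and the same holds with an extra factor $2$ for $j=s$.

Let $\tilde P=\diag(P,\epsilon I)$. Then
$|\tilde x_j|_{\tilde P}^2=(1+\epsilon)|x(j)|_P^2$, and the $i$th eigenvalue of
$\tilde P$ is at most $\max\{p_i,\epsilon\}$. Lemma~\ref{lem:vol}, applied to the
$\tilde x_j$ and $\tilde P$, gives
\[
|x(s+T)|_P\le2\,\omega_T(\tilde\gamma)\,|x(s)|_P
\le2\mu_\lambda(\tilde\gamma)\lambda^T|x(s)|_P .
\]
Multiplying over the segments counted in ii) gives the rate $\rho$ and completes
the proof.
\end{proof}

\section{Numerical Examples}
Both examples are evaluated in closed form.

\subsection{Power Generator}
Take the matrices printed in the first example of \citet{liu2023},
\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\1&1\end{bmatrix}.
\]
Here $\rank B=1$ and $\sigma_1=\sqrt2$. By Remark~\ref{rem:cert}, their SDP is
infeasible for some initial states once $\phi\ge1/\sqrt2$. The choice $K_0=I$
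and $P=\diag(2/\alpha,2)$ satisfies \eqref{eq:design} for every
$\alpha\in(0,1)$. For $\tau\ge2$ it gives
\[
\omega_\tau(\gamma)^2=(\alpha^2+2\phi^2)(\alpha+2\phi^2)\,\alpha^{\tau-3}.
\]
Letting $\alpha\to0$ shows that Algorithm~\ref{alg} tolerates every power when
$\tau>3$, with unknown switching times. This is the bound of
Corollary~\ref{cor:all}.

The value $3$ is optimal for this plant. Write $x=(x_1,x_2)'$ and let
$x_1(0)\ne0$. Put $f_0=x(0)/\|x(0)\|$ and $f_1=(-x_2(0),x_1(0))'/\|x(0)\|$. For
signs $\varsigma_0,\varsigma_1$, the matrix
\[
\Theta=\frac\phi2\begin{bmatrix}1\\1\end{bmatrix}
(\varsigma_0f_0+\varsigma_1f_1)'
\]
has norm $\phi$. The attack adds $\varsigma_0\phi x_1(0)$ to $f_1'x(1)$, so one
choice of $\varsigma_0$ gives $|f_1'x(1)|\ge\phi|x_1(0)|$. The sign $\varsigma_1$
does not affect $x(1)$, and it contributes $\varsigma_1\phi f_1'x(1)$ to
$x_2(2)=x_1(3)$. So one choice of $\varsigma_1$ gives
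$|x_1(3)|\ge\phi^2|x_1(0)|$. Repeating this every three steps defeats every
informed controller when $\phi\ge1$ and $\tau\le3$.

\subsection{Unequal Actuators}
Let $B=\diag(1,\frac14,\frac1{16},\frac1{64})$, with $A$ arbitrary.
Table~\ref{tab} lists the tolerable powers. For $\phi=3$ we have
\[
\dim_L(\phi B)=2+\frac{\log(9/4)}{\log(16/3)}\approx2.484 .
\]
Hence no controller is stabilizing at $\tau=2.48$. The informed algorithm is
stabilizing at $\tau=2.49$, and the algorithm without switching times is
stabilizing at $\tau=2.9$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Average dwell-time $\tau$ & $2$ & $3$ & $4$ & $>4$\\
\hline
Upper limit for the one-sample SDP (Remark~\ref{rem:cert}) & $1$ & $1$ & $1$ & $1$\\
Guaranteed by Algorithm~\ref{alg}, unknown switching times & $1.41$ & $3.17$ & $6.72$ & $\infty$\\
Exact value $\phi^*_{\rm I}(\tau)$, known switching times & $2$ & $4$ & $8$ & $\infty$\\
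\hline
\end{tabular}
\caption{Tolerable attack power for
$B=\diag(1,\frac14,\frac1{16},\frac1{64})$.}\label{tab}
\end{table}

\section{Conclusions}
We studied deterministic controllers facing an FDI attacker who may choose a new
feedback matrix at every switch. For fully actuated systems with known switching
times, the critical average dwell-time is the Lyapunov dimension of $\phi B$.
Least-squares cancellation attains this limit, and probing cannot improve it.
Not knowing the switching times costs at most a factor $2$ per switch, and hence
at most a factor $2^{1/\tau}$ in tolerable power.

Two parts of Problem~\ref{prob} remain open. We have not determined
$\phi^*(\tau)$ within the interval of Theorem~\ref{thm:main}. For underactuated
systems, the conditions of Theorems~\ref{thm:upper} and~\ref{thm:lower} do not
coincide in general.

\end{document}
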